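# Optimal estimators and optimal sampling scores for linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression in $p$ unknowns from $m$ responses drawn independently according to sampling scores. Chen, Varma, Singh and Kovačević computed the mean square error (MSE) of one unbiased estimator. It is the sum of a signal term and a noise term, both of order $1/m$, and they left the optimal estimator open. For the same samples, we propose an unbiased estimator whose signal term decays exponentially in $m$, while its noise term keeps the same leading constant. For every $m$ and $p$, we determine exactly which tradeoffs between the two terms can be guaranteed over all data matrices, and show that the proposed estimator attains all of them. For each data matrix, we then give scores whose MSE meets the Cramér–Rao bound of the optimal design, up to a loss of about $p\log(\mathrm{SNR})$ samples. In general, no scores and no unbiased estimator avoid this loss.

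## I. Introduction

When responses are costly, a common strategy is to give each row of the data matrix a score and to draw rows independently according to these scores. Leverage scores are the standard choice [2], [3]. Chen, Varma, Singh and Kovačević [1] derived the exact MSE of an unbiased estimator called SampleProj, and the scores that minimize it. These scores depend on the unknown signal, and the error decays only as $1/m$ even without noise. They asked for the optimal estimator with an efficient sampling strategy.

Later work on independent sampling reduced the influence of the signal. Cohen and Migliorati [4] analyzed a conditioned least squares estimator under leverage sampling. It is biased, it needs $m\gtrsim p\log m$, and its error bound contains $4p/m$ times the squared residual. Wang, Yu and Singh [5] sampled from the leverage scores of an optimal continuous design. With constant probability, they obtained a constant-factor approximation under a hard budget. Under a soft budget they obtained a factor $1+O(\varepsilon)$ when $m\gtrsim p\log(m)/\varepsilon^2$.

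A second line of work uses the randomized Kaczmarz method [6]. For orthonormal columns, the tail average of Epperly, Goldshlager and Webber [7, Thm. 2] has signal coefficient $(1-1/p)^{t_b}$ and residual coefficient $(2p-1)/(t-t_b)$, where $t_b$ of the $t$ iterates are discarded. This is the closest earlier result. Step-size schedules [8], [9] and variance reduction [10] give other bounds of this kind, in some cases with the asymptotically correct constant. These estimators are biased, and they spend an initial part of the sample on removing the signal. Kahalé [11] removed the bias by using a random number of samples.

Dependent sampling can remove the signal term altogether [12]–[15]. For example, it comes within a factor $m/(m-p+1)$ of the optimal continuous design [15]. Such schemes need joint control of all the draws, so they do not apply to samples drawn from scores.

In this paper, we keep the sampling model of [1] and optimize over both the estimator and the scores. The main contributions are:

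1. an unbiased estimator, for any scores, that uses all $m$ samples both to remove the signal and to average the noise;
2. the exact worst-case tradeoff between signal and noise, over all scores and all estimators;
3. scores that are nearly optimal for every data matrix, with a matching worst-case lower bound on the cost of independence.

The estimator averages a Kaczmarz pass over the orderings of the sample. Symmetrization and the orthogonal decomposition used in the proof go back to Hoeffding [16]. Averaging a recursion over orderings appears in [17], and expanding it in its fluctuations appears in [18]. The new step is a term-by-term comparison with the problem of estimating one group mean.

## II. Background

Let $X\in\mathbb R^{n\times p}$ have rank $p\ge2$ and rows $x_i^T$. Let $H=XX^\dagger$, so that the leverage scores are the $H_{ii}$. We draw indices $i_1,\dots,i_m$ independently from scores $\pi$ and observe
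$$y_t=f_{i_t}+\epsilon_t .$$
The pairs $(i_t,\epsilon_t)$ are i.i.d., with $\mathbb E[\epsilon_t\mid i_t]=0$ and $\mathbb E[\epsilon_t^2\mid i_t=i]=\sigma_i^2$. Two cases are of main interest:

- the *linear model*, where $f=X\beta$ and $\sigma_i=\sigma$;
- a *fixed response*, where $f\in\mathbb R^n$ is arbitrary and $\sigma_i=0$.

Let $A$ be a left inverse of $X$ with columns $a_i$; the choice in [1] is $A=X^\dagger$. The target is $\beta=Af$, and the residual $r=f-X\beta$ satisfies $Ar=0$. We assume that $\pi_i>0$ whenever $a_i\ne0$, and sums involving $1/\pi_i$ run over these indices.

Errors are measured by $\|z\|_M^2=z^TMz$ with $M\succ0$. Estimation corresponds to $M=I$ and prediction to $M=X^TX$. Define the signal, noise and residual terms
$$S(z)=\frac1m\Big(\sum_i\frac{\|a_i\|_M^2(x_i^Tz)^2}{\pi_i}-\|z\|_M^2\Big),\qquad V_M=\sum_i\frac{\|a_i\|_M^2\sigma_i^2}{m\pi_i},\qquad R=\sum_i\frac{\|a_i\|_M^2r_i^2}{m\pi_i}.$$

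SampleProj is $\frac1m\sum_t a_{i_t}y_t/\pi_{i_t}$. By [1, Thm. 1], its MSE in the linear model is
$$S(\beta)+V_M, \tag{1}$$
and [1, Thm. 2] minimizes (1) over $\pi$. Formula (1) presumes that repeated draws of a row carry independent noise, as they do here. Noise drawn once per row is covered by the fixed-response case.

## III. Proposed Method

### A. Problem Formulation

Choose $\kappa>1$ such that
$$\sum_i\frac{\|a_i\|_M^2}{\pi_i}\,x_ix_i^T\preceq\kappa M. \tag{2}$$
Equivalently, $mS(z)\le(\kappa-1)\|z\|_M^2$ for all $z$. For prediction with $A=X^\dagger$, the value $\kappa=\max_iH_{ii}/\pi_i$ is valid. It equals $p$ for the leverage scores.

A *sweep* with step $\alpha$ starts from $b_0=0$ and computes
$$b_t=b_{t-1}+\frac{\alpha}{\kappa\pi_{i_t}}\,a_{i_t}\big(y_t-x_{i_t}^Tb_{t-1}\big),\qquad t=1,\dots,m. \tag{3}$$
For $\lambda=0$, take $\alpha=1$. For $\lambda>0$, give $\alpha$ the density $\lambda(1-\alpha)^{\lambda-1}$ on $(0,1)$. Let $\widetilde\beta_\lambda$ be the average of $b_m$ over $\alpha$ and over all $m!$ orderings of the samples. Corollary 2 shows that, for $\lambda=0$, polynomially many orderings suffice.

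Put $d=1/\kappa$ and $\mu=m/\kappa$, and let $N\sim\mathrm{Bin}(m,d)$. Let $\psi(N)=1/(N+\lambda)$ for $N\ge1$, and $\psi(0)=0$. The proposed estimator, *SampleSweep*, is
$$\widehat\beta_\lambda=\widetilde\beta_\lambda/c_\lambda,\qquad c_\lambda=\mathbb E[N\psi(N)].$$
Like SampleProj, it is linear in the responses and inverts no matrix that depends on the sample. It tends to SampleProj as $\lambda\to\infty$, and we write $\widehat\beta_\infty$ for this limit. The choice $\lambda=0$ needs no knowledge of the signal or the noise.

### B. Statistical Analysis

All proofs are in the Appendix. The error is governed by three numbers that depend only on $m$, $\kappa$ and $\lambda$:
$$u_\lambda=\frac{\operatorname{Var}[N\psi(N)]}{c_\lambda^2},\qquad v_\lambda=\frac{\mathbb E[N\psi(N)^2]}{c_\lambda^2},$$
$$v'_\lambda=v_\lambda+\frac{1-d}{c_\lambda^2}\,\mathbb E\big[N(N-1)\big(\psi(N)-\psi(N-1)\big)^2\big].$$
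They extend continuously to $\lambda\in[0,\infty]$, with $u_\infty=(\kappa-1)/m$ and $v_\infty=v'_\infty=1/\mu$. We set $c_\infty=0$.

**Lemma 1.** For any scores and any $f$, we have $\mathbb E\,\widehat\beta_\lambda=\beta$.

**Lemma 2.** For $\lambda=0$,
$$u_0=\frac1{(1-1/\kappa)^{-m}-1}\le\frac1{e^\mu-1},\qquad \mu v_0\le1+\min\Big\{1,\frac3\mu\Big\},\qquad \mu v_0'\le1+\min\Big\{2,\frac8\mu\Big\}.$$

**Theorem 1.** Assume (2), and let $s^2=mS(\beta)/(\kappa-1)\le\|\beta\|_M^2$.

(i) For every $m\ge1$ and $\lambda\in[0,\infty]$,
$$\mathbb E\|\widehat\beta_\lambda-\beta\|_M^2\le\Big(s\sqrt{u_\lambda}+\sqrt{\mu v'_\lambda R}\Big)^2+\mu v_\lambda V_M .$$

(ii) Suppose that $r=0$, and that $B\succ0$ satisfies $\sum_i\|a_i\|_B^2x_ix_i^T/\pi_i\preceq\gamma(\kappa-1)M$. Then
$$\mathbb E\|\widehat\beta_\lambda-\beta\|_B^2\le V_B+\gamma\big(u_\lambda\|\beta\|_M^2+(\mu v_\lambda-1)V_M\big).$$

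In the linear model, the bound in (i) equals (1) at $\lambda=\infty$. At $\lambda=0$ it gives
$$\mathbb E\|\widehat\beta_0-\beta\|_M^2\le\frac{\|\beta\|_M^2}{e^{m/\kappa}-1}+\Big(1+\frac{3\kappa}m\Big)V_M .$$
Thus the signal term of (1) becomes exponentially small, for the same samples. Under leverage sampling, the cross term in (i) also disappears.

**Corollary 1.** Let $A=X^\dagger$, $\pi_i=H_{ii}/p$ and $\kappa=p$. Then
$$\mathbb E\|X\widehat\beta_\lambda-Hf\|_2^2\le u_\lambda\|Hf\|_2^2+v'_\lambda\|f-Hf\|_2^2+v_\lambda\sum_i\sigma_i^2 .$$
In particular, for every fixed response,
$$\mathbb E\|X\widehat\beta_0-Hf\|_2^2\le\frac{\|Hf\|_2^2}{(1-1/p)^{-m}-1}+\frac pm\Big(1+\frac{8p}m\Big)\|f-Hf\|_2^2 . \tag{4}$$

Compared with the bound of [7], (4) has the full sample size in both terms and half the leading constant, and it holds for an unbiased estimator.

We next show that Corollary 1 is exactly optimal in the linear model. Fix $m$ and $p$. Call a pair $(u,v)\in[0,\infty)^2$ *attainable* if, for every $n$ and $X$, there are scores and an unbiased estimator such that, throughout the linear model,
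$$\mathbb E\|X\widehat\beta-X\beta\|_2^2\le u\|X\beta\|_2^2+v\,n\sigma^2 . \tag{5}$$
The estimator may be nonlinear or randomized.

**Theorem 2.** Take $\kappa=p$.

(i) A pair $(u,v)$ is attainable if and only if $u\ge u_\lambda$ and $v\ge v_\lambda$ for some $\lambda\in[0,\infty]$.

(ii) If biased estimators are allowed, the same holds with $(u_\lambda,v_\lambda)$ replaced by $\big((1-c_\lambda)^2+c_\lambda^2u_\lambda,\ c_\lambda^2v_\lambda\big)$. This pair is attained by $c_\lambda\widehat\beta_\lambda$.

(iii) Suppose that for every $X$ there are scores and an estimator such that, for every fixed response, $\mathbb E\widehat\beta=X^\dagger f$ and
$$\mathbb E\|X\widehat\beta-Hf\|_2^2\le u\|Hf\|_2^2+v\|f-Hf\|_2^2 .$$
Then $(u,v)$ satisfies the condition in (i). In particular, $u\ge u_0$ and $v\ge p/m$.

By (iii), the first coefficient in (4) cannot be reduced at all, whatever the second is. The second is optimal up to the factor $1+8p/m$, whatever the first is.

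We now optimize the scores for a given $X$. Consider the linear model with Gaussian noise and the loss $\|\cdot\|_B^2$, where $B\succ0$. Let the probability vector $w$ minimize $\operatorname{Tr}\big(B(X^TWX)^{-1}\big)$, where $W=\operatorname{diag}(w)$. This is the convex problem of optimal continuous design [19]. Put
$$M=X^TWX,\qquad \Phi=\operatorname{Tr}(BM^{-1}),\qquad h_i=w_i\,x_i^TM^{-1}x_i .$$

Given a signal-to-noise level $\rho$, the *risk* is the supremum of $\mathbb E\|\widehat\beta-\beta\|_B^2$ over fixed or random $\beta$, independent of the draws, with $\mathbb E\|\beta\|_M^2\le\rho\sigma^2$. Let $\mathcal R^*$ be the infimum of the risk over all scores and all unbiased estimators. In terms of the ratio $\mathrm{NSR}=\sigma^2/\|\beta\|_2^2$ of [1], one may take $\rho=\max_i\|x_i\|_2^2/\mathrm{NSR}$.

**Theorem 3.** Let $\ell=\log(m\rho/p)\ge1$ and $L=\ell+\log\ell+1$.

(i) Suppose that $m>p(L+8)$. Use the scores
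$$\pi_i=\frac{(m-pL)\,w_i+L\,h_i}{m} \tag{6}$$
and the estimator $\widehat\beta_0$ with $A=M^{-1}X^TW$ and $\kappa=m/L$. Then, for every $X$ and $B$,
$$\frac{\sigma^2\Phi}{m}\ \le\ \mathcal R^*\ \le\ \operatorname{risk}(\widehat\beta_0)\ \le\ \frac{\sigma^2\Phi}{m-p(\ell+\log\ell+9)} .$$
The last inequality does not need Gaussian noise.

(ii) If $\ell\ge5$ and $m\ge p\ell^2$, there is an $X$ with orthonormal columns such that, for $B=I=X^TX$,
$$\mathcal R^*\ge\frac{\sigma^2\Phi}{m-(p-1)(\ell-3)} .$$

Dependent sampling loses at most $p-1$ samples relative to the continuous design [15]. Theorem 3 shows that independent sampling loses $(1+o(1))\,p\ell$ samples in the worst case, as $p,\ell\to\infty$. The scores (6) depend on the signal only through the logarithm of an upper bound on its strength.

**Corollary 2.** For $\lambda=0$, replace the average over all orderings by an average over $T$ independent uniform orderings. This takes $O(Tmp)$ operations once the sampled columns $a_i$ are known. The estimator remains unbiased, and:

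- Theorem 1(i) and the first bound of Corollary 1 hold with $v_0$ and $v_0'$ increased by $1/(c_0T)$;
- if $T\ge L^2m/p$ and $m>p(L+9)$, Theorem 3(i) holds with $10$ in place of $9$.

## IV. Numerical Evaluation

The values in this section come from the formulas above, not from simulations. The table gives the coefficients of Corollary 1 in the limit $p\to\infty$ with $m/p$ fixed. In this limit, all three coefficients of SampleProj equal $p/m$.

| $m/p$ | SampleProj | signal $u_0$ | noise $v_0$ | residual $v_0'$ |
|---|---|---|---|---|
| 2 | 0.5 | 0.157 | 0.667 | 0.901 |
| 5 | 0.2 | $6.8\times10^{-3}$ | 0.260 | 0.359 |
| 10 | 0.1 | $4.5\times10^{-5}$ | 0.113 | 0.131 |
| 20 | 0.05 | $2.1\times10^{-9}$ | 0.053 | 0.056 |

Theorem 3 can also improve on [1] by an unbounded factor when the noise dominates. Let $X$ be block diagonal with $p$ copies of the column $(1,1/K,\dots,1/K)^T/\sqrt2$, which has $K^2$ small entries. Then $X^TX=I$, and for $B=I$ we have $\Phi=2p^2$. By the Cauchy–Schwarz inequality, for any scores the MSE of SampleProj with $A=X^\dagger$ is at least
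$$\frac{\sigma^2}m\Big(\sum_i\|x_i\|_2\Big)^2=\frac{\sigma^2p^2(1+K)^2}{2m}\ \ge\ \frac n{4p}\cdot\frac{\sigma^2\Phi}m .$$

## V. Conclusions

For rows drawn independently from sampling scores, SampleSweep attains the exact worst-case tradeoff between signal and noise at every sample size. With the scores (6), it is nearly optimal among unbiased estimators on every data matrix, for both estimation and prediction. Two gaps remain. For fixed responses, the residual coefficient is determined only up to a factor $1+O(p/m)$. In Theorem 3, the number of lost samples is determined only to leading order.

## Appendix

### A. Proof of Lemma 1 and Theorem 1

We take $\lambda<\infty$ and drop it from the notation. The case $\lambda=\infty$ follows by taking limits. Unmarked norms are $M$-norms.

*Step 1: expansion.* Define
$$P_t=\frac{d\,a_{i_t}x_{i_t}^T}{\pi_{i_t}},\qquad Q_t=P_t-dI,\qquad g_t^r=\frac{d\,a_{i_t}r_{i_t}}{\pi_{i_t}},\qquad g_t^\epsilon=\frac{d\,a_{i_t}\epsilon_t}{\pi_{i_t}},$$
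and $g_t=g_t^r+g_t^\epsilon$. Since $AX=I$ and $Ar=0$, each of $Q_t$, $g^r_t$ and $g^\epsilon_t$ has mean zero. Put $\nu=d(1-d)$. By (2), every fixed $z$ satisfies
$$\mathbb E\|Q_tz\|^2=d^2mS(z)\le\nu\|z\|^2. \tag{7}$$
The definitions also give
$$\mathbb E\|Q_t\beta\|^2=\nu s^2,\qquad\mathbb E\|g_t^r\|^2=d\mu R,\qquad\mathbb E\|g_t^\epsilon\|^2=d\mu V_M. \tag{8}$$

With $\omega=1-\alpha d$, the sweep (3) reads
$$b_t-\beta=(\omega I-\alpha Q_t)(b_{t-1}-\beta)+\alpha g_t .$$
We expand the products and average over $\alpha$. Since $\mathbb E_\alpha(1-\alpha)^N=1-N\psi(N)$, we have $\mathbb E_\alpha\omega^m=1-c$. Hence
$$\mathbb E_\alpha b_m-c\beta=\sum_{k=1}^m(-1)^{k-1}\sum_{t_1<\dots<t_k}Q_{t_k}\cdots Q_{t_2}\big(F_kQ_{t_1}\beta+G_{k,t_1}g_{t_1}\big), \tag{9}$$
where $F_k=\mathbb E_\alpha[\alpha^k\omega^{m-k}]$ and $G_{k,t}=\mathbb E_\alpha[\alpha^k\omega^{m-t-k+1}]$.

Under a uniform ordering, the positions of $k$ given samples form a uniform $k$-subset, independent of their relative order. Let $G_k$ be the mean of $G_{k,t}$ when $t$ is the minimum of a uniform $k$-subset of $\{1,\dots,m\}$. Then
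$$\widetilde\beta-c\beta=\sum_{J\ne\emptyset}(-1)^{|J|-1}D_J,\qquad D_J=\frac1{k!}\sum_{(j_1,\dots,j_k)}Q_{j_k}\cdots Q_{j_2}\big(F_kQ_{j_1}\beta+G_kg_{j_1}\big). \tag{10}$$
Here $J\subseteq\{1,\dots,m\}$, $k=|J|$, and the last sum runs over the orderings of $J$.

Integrating $D_J$ over any one sample in $J$ gives zero. This proves Lemma 1. It also shows that the $D_J$ are mutually orthogonal, for any inner product on $\mathbb R^p$.

*Step 2: the size of each term.* Write $D_J=D_J^r+D_J^\epsilon$, where $D_J^\epsilon$ collects the terms containing $g^\epsilon$. The two parts are orthogonal, because $D^r_J$ depends only on the indices and $D_J^\epsilon$ has mean zero given the indices.

By Jensen's inequality, followed by $k-1$ conditional applications of (7),
$$\mathbb E\|D_J^r\|^2\le\nu^{k-1}\,\mathbb E\|F_kQ_1\beta+G_kg_1^r\|^2. \tag{11}$$

Next, $D_J^\epsilon=(G_k/k)\sum_{j\in J}Z_j$, where $Z_j$ is the average of $Q_{j_k}\cdots Q_{j_2}g_j^\epsilon$ over the orderings with $j_1=j$. Given the indices, the $Z_j$ are independent and centered. Bounding each as in (11) gives
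$$\mathbb E\|D_J^\epsilon\|^2\le\frac{\nu^{k-1}G_k^2}{k}\,d\mu V_M. \tag{12}$$

*Step 3: summation.* We claim that
$$\sum_{k=1}^m\binom mk\nu^kF_k^2=c^2u,\qquad \sum_{k=1}^m\binom mk\frac{d\nu^{k-1}G_k^2}{k}=c^2v,\qquad \sum_{k=1}^m\binom mk d\nu^{k-1}G_k^2=c^2v'. \tag{13}$$

Equation (10) is an algebraic identity in $P_t$, $g_t$ and $\beta$. We apply it to the scalars $P_t=\xi_t$ and $g_t=\xi_t\epsilon_t$, where the $\xi_t$ are independent Bernoulli variables with mean $d$. Let $N=\sum_t\xi_t$.

A step with $\xi_t=1$ replaces $b$ by $(1-\alpha)b+\alpha(\beta+\epsilon_t)$, and the other steps do nothing. The $N$ active samples therefore receive total weight $1-(1-\alpha)^N$. Averaging over orderings shares this weight equally, so
$$\widetilde\beta=\psi(N)\sum_t\xi_t(\beta+\epsilon_t).$$

With $\beta=1$ and $\epsilon=0$, (10) becomes
$$N\psi(N)-c=\sum_{J\neq\emptyset}(-1)^{|J|-1}F_{|J|}\prod_{j\in J}(\xi_j-d).$$
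Taking second moments gives the first identity in (13).

Comparing the coefficients of $\epsilon_1$ when $\xi_1=1$ gives
$$\psi(1+\xi_2+\dots+\xi_m)=\sum_{J\ni1}(-1)^{|J|-1}\frac{G_{|J|}}{|J|}\prod_{j\in J\setminus\{1\}}(\xi_j-d). \tag{14}$$
Take second moments and multiply by $md$. The left side becomes $\mathbb E[N\psi(N)^2]$. Since $m\binom{m-1}{k-1}=k\binom mk$, we obtain the second identity.

For $m\ge2$, subtract (14) at $\xi_2=0$ from (14) at $\xi_2=1$. Take second moments and multiply by $m(m-1)d\nu$. Since $m(m-1)\binom{m-2}{k-2}=k(k-1)\binom mk$, we get
$$(1-d)\,\mathbb E\big[N(N-1)(\psi(N)-\psi(N-1))^2\big]=\sum_{k=1}^m\binom mk\Big(1-\frac1k\Big)d\nu^{k-1}G_k^2 .$$
Both sides vanish when $m=1$. Adding the second identity gives the third.

Now sum (11) and (12) over $J$. By Minkowski's inequality, (8) and (13),
$$\sum_J\mathbb E\|D^r_J\|^2\le c^2\big(s\sqrt u+\sqrt{\mu v'R}\big)^2,\qquad\sum_J\mathbb E\|D^\epsilon_J\|^2\le c^2\mu vV_M .$$
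Dividing by $c^2$ proves (i).

*Step 4: the second norm.* The hypothesis of (ii) gives $\mathbb E\|Q_tz\|_B^2\le\gamma\nu\|z\|^2$. In Step 2, use this bound for the leftmost factor $Q$ of each product, and (7) for the others. The signal terms then contribute at most $\gamma c^2u\|\beta\|^2$.

The only terms without a factor $Q$ are the noise terms with $k=1$. We have
$$G_1=\frac1m\,\mathbb E_\alpha\Big[\alpha\sum_{t=1}^m\omega^{m-t}\Big]=\frac{1-\mathbb E_\alpha\omega^m}{md}=\frac c\mu ,$$
so these terms contribute exactly $mG_1^2d\mu V_B=c^2V_B$. The $k=1$ summand of the second identity in (13) is $c^2/\mu$. Hence the noise terms with $k\ge2$ contribute at most $\gamma c^2(\mu v-1)V_M$. This proves (ii). ∎

### B. Proof of Lemma 2 and Corollary 1

Let $q_j=1-(1-d)^j$. For $\lambda=0$, the variable $N\psi(N)$ is the indicator of $N\ge1$. Thus $c_0=q_m$ and $u_0=1/q_m-1$, which gives the first claim.

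Since $q_j/j$ decreases in $j$,
$$\mathbb E\frac1{N+1}=\frac{q_{m+1}}{(m+1)d}\le\frac{c_0}\mu,$$
$$\mathbb E\frac1{(N+1)(N+2)}=\frac{\Pr\{\mathrm{Bin}(m+2,d)\ge2\}}{(m+1)(m+2)d^2}\le\frac{q_{m+1}}{(m+1)(m+2)d^2}\le\frac{c_0}{\mu^2}.$$
Both integrands decrease in $N$, so conditioning on $N\ge1$ lowers their means. Their expectations restricted to $\{N\ge1\}$ are therefore at most $c_0^2/\mu$ and $c_0^2/\mu^2$.

From the definitions,
$$c_0^2v_0=\mathbb E\Big[\frac1N;\,N\ge1\Big],\qquad c_0^2v_0'\le\mathbb E\Big[\frac1{\max\{N-1,1\}};\,N\ge1\Big].$$
For $N\ge1$, these two integrands are at most $2/(N+1)$ and $3/(N+1)$, respectively. They are also at most
$$\frac1{N+1}+\frac{3}{(N+1)(N+2)}\qquad\text{and}\qquad\frac1{N+1}+\frac{8}{(N+1)(N+2)}.$$
Lemma 2 follows.

For Corollary 1, take $M=X^TX$. Then $\|a_i\|_M^2=H_{ii}=p\pi_i$, so (2) holds with $\kappa=p$. Also $\mu R\le\|r\|_2^2$ and $\mu V_M\le\sum_i\sigma_i^2$. Finally,
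$$\mathbb E\langle Q_1\beta,g_1^r\rangle_M=d^2p\,(X\beta)^Tr=0 .$$
The right side of (11) therefore has no cross term, and summing with (13) gives the claim. ∎

### C. Proof of Theorem 2

Sufficiency in (i) is Corollary 1. Sufficiency in (ii) follows from it by the bias–variance decomposition of $c_\lambda\widehat\beta_\lambda$. For necessity we use group means with a Gaussian prior, as in the lower bound of [7].

*A Bayes bound.* Let the coordinates $\beta_j$ be independent $\mathcal N(0,\tau^2)$. Suppose that each draw observes one coordinate, choosing $j$ with probability $d_j$ and adding Gaussian noise of variance $\lambda_j\tau^2$. Let $N_j\sim\mathrm{Bin}(m,d_j)$ count the draws of $j$, and put $C_j=\mathbb E[N_j/(N_j+\lambda_j)]$.

The posterior mean $\bar\beta_j$ is the sum of the observations of $j$, divided by $N_j+\lambda_j$. It satisfies $\mathbb E\bar\beta_j^2=\tau^2C_j$. So every estimator obeys
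$$\mathbb E(\widehat\beta_j-\beta_j)^2\ge\tau^2(1-C_j). \tag{15}$$
If $\widehat\beta_j$ is unbiased and has finite Bayes risk, then $\tau^2=\mathbb E[\widehat\beta_j\beta_j]=\mathbb E[\widehat\beta_j\bar\beta_j]$. The Cauchy–Schwarz inequality gives $\mathbb E\widehat\beta_j^2\ge\tau^2/C_j$, and hence
$$\mathbb E(\widehat\beta_j-\beta_j)^2\ge\tau^2(1/C_j-1). \tag{16}$$

*Parts (i) and (ii).* Let the rows of $X$ be $K$ copies of each standard basis vector, so that $n=Kp$. Then (5) reads
$$\mathbb E\|\widehat\beta-\beta\|_2^2\le u\|\beta\|_2^2+vp\sigma^2 .$$
Fix $\lambda\in(0,\infty)$ and take $\tau^2=\sigma^2/\lambda$. Then $C_j=1-\mathbb E_\alpha(1-\alpha d_j)^m$ is concave in $d_j$, so $1/C_j$ and $1-C_j$ are convex. Their sums over $j$ are smallest at $d_j=1/p$, where $C_j=c_\lambda$. By (16),
$$u+\lambda v\ \ge\ 1/c_\lambda-1\ =\ u_\lambda+\lambda v_\lambda . \tag{17}$$
The equality holds because $(N\psi)^2+\lambda N\psi^2=N\psi$.

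Letting $\lambda\to0$ and $\lambda\to\infty$ in (17) gives $u\ge u_0$ and $v\ge v_\infty=p/m$. There are three cases.

- If $u\ge u_\infty$, take $\lambda=\infty$.
- If $u_0<u<u_\infty$, continuity gives $\lambda\in(0,\infty)$ with $u_\lambda=u$. Then (17) gives $v\ge v_\lambda$.
- If $u=u_0$, note that $u_\lambda\ge u_0$ for every $\lambda$, because $(u_\lambda,v_\lambda)$ is attainable. Then (17) gives $v\ge v_\lambda$ for all $\lambda>0$, and so $v\ge v_0$.

This proves (i). For (ii), use (15) in place of (16). It gives
$$u+\lambda v\ge1-c_\lambda=(1-c_\lambda)^2+c_\lambda^2u_\lambda+\lambda c_\lambda^2v_\lambda ,$$
and the same three cases apply to the new curve.

*Part (iii).* On the same $X$, let $f=X\beta+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is drawn once. Samples of $f$ can be simulated in the linear model by reusing the first value observed at each row. The assumed estimator then becomes an unbiased estimator of $\beta$. Conditioning on $f$ gives
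$$\mathbb E\|X\widehat\beta-X\beta\|_2^2\le u\big(\|X\beta\|_2^2+p\sigma^2\big)+vn\sigma^2+p\sigma^2 .$$
Thus (17) holds with $v+(u+1)/K$ in place of $v$. Letting $K\to\infty$ gives (17), and the conclusion follows as in (i). ∎

### D. Proof of Theorem 3

*Upper bound in (i).* The derivative of $\operatorname{Tr}\big(B((1-t)M+tx_ix_i^T)^{-1}\big)$ at $t=0$ is $\Phi-x_i^TM^{-1}BM^{-1}x_i$. It is nonnegative because $w$ is optimal. Since $a_i=w_iM^{-1}x_i$, we have
$$\|a_i\|_B^2\le w_i^2\Phi,\qquad\|a_i\|_M^2=w_ih_i,\qquad\sum_ih_i=p .$$
In particular, (6) is a probability vector.

Put $m'=m-pL$. The bound $m\pi_i\ge Lh_i$ gives (2) with $\kappa=m/L>2$, so $\mu=L$. The bound $m\pi_i\ge m'w_i$ gives
$$V_B\le\frac{\sigma^2\Phi}{m'},\qquad V_M\le\frac{\sigma^2p}{m'},\qquad\sum_i\frac{\|a_i\|_B^2}{\pi_i}x_ix_i^T\preceq\frac{m\Phi}{m'}M .$$
Since $\kappa-1\ge\kappa/2$, Theorem 1(ii) applies with $\gamma=2L\Phi/m'$. Together with Lemma 2, it gives
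$$\operatorname{risk}(\widehat\beta_0)\le\frac{\sigma^2\Phi}{m'}\Big(1+\frac{2L\rho}{e^L-1}+\frac{6p}{m'}\Big). \tag{18}$$
We have $\rho=pe^\ell/m$, $L\le2\ell$, and $e^L-1=\ell e^{\ell+1}-1\ge2\ell e^\ell$. The middle term in (18) is therefore at most $2p/m$. Hence
$$\operatorname{risk}(\widehat\beta_0)\le\frac{\sigma^2\Phi}{m'}\Big(1+\frac{8p}{m'}\Big)\le\frac{\sigma^2\Phi}{m'-8p},$$
which is the stated bound.

*Lower bound in (i).* This is the Cramér–Rao bound, which we derive without regularity assumptions. Fix any scores and let $\Pi=\operatorname{diag}(\pi)$. The $\chi^2$-divergence of the law of the data at $\beta=tz$ from its law at $\beta=0$ is
$$\Big(\sum_i\pi_ie^{t^2(x_i^Tz)^2/\sigma^2}\Big)^m-1=\frac{mt^2}{\sigma^2}\,z^TX^T\Pi Xz+o(t^2).$$
Let $\widehat\beta$ be unbiased with finite risk. Applying the Cauchy–Schwarz inequality and letting $t\to0$ gives, for all $\zeta$ and $z$,
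$$\sigma^2(\zeta^Tz)^2\le m\,z^TX^T\Pi Xz\cdot\mathbb E_{\beta=0}(\zeta^T\widehat\beta)^2 .$$
So $X^T\Pi X$ is invertible and $\mathbb E_{\beta=0}[\widehat\beta\widehat\beta^T]\succeq\sigma^2(mX^T\Pi X)^{-1}$. By the definition of $\Phi$, the risk is at least $\sigma^2\Phi/m$.

*Part (ii).* Let $p'=p-1$ and $K=m-p'$. Let $X$ have $K^2$ rows equal to $e_1^T/K$, and one row $e_j^T$ for each $j\ge2$. Then $X^TX=I$. The optimal $w$ puts total mass $K/m$ on the first group and mass $1/m$ on each other row. Thus $\Phi=m^2$ and $M\preceq I/m$.

Take $\beta\sim\mathcal N(0,\tau^2I)$ with $\tau^2=\sigma^2e^\ell$. Then $\mathbb E\|\beta\|_M^2\le p\tau^2/m=\rho\sigma^2$, so this prior is allowed. Fix any scores and any unbiased estimator, and let $d_j$ be the total score of group $j$.

For $j=1$, we have $\lambda_1=K^2\sigma^2/\tau^2$. Jensen's inequality gives $C_1\le md_1/(md_1+\lambda_1)$. By (16), this coordinate contributes at least $\sigma^2K^2/(md_1)$.

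For $j\ge2$, we have $1-C_j\ge\Pr\{N_j=0\}$. By (15), this coordinate contributes at least $\tau^2(1-d_j)^m$.

Let $t$ be the mean of $md_j$ over $j\ge2$. By convexity,
$$\frac{\operatorname{risk}}{\sigma^2}\ge\frac{K^2}{m-p't}+p'e^\ell\Big(1-\frac tm\Big)^m .$$
We claim that the right side is at least $K^2/(m-p'\ell)$. This is clear if $t\ge\ell$. Otherwise, let $\delta=\ell-t>0$. Since $m-p'\ell\ge4m/5$ and $K\le m$,
$$\frac{K^2}{m-p'\ell}-\frac{K^2}{m-p't}\le\frac{25}{16}\,p'\delta .$$
Also $t/m\le1/2$ and $t^2/m\le1/2$, so $(1-t/m)^m\ge e^{-t-t^2/m}\ge e^{-t-1/2}$. The second term is therefore at least
$$p'e^{\delta-1/2}\ge\sqrt e\,p'\delta\ge\frac{25}{16}\,p'\delta ,$$
which proves the claim.

Finally, $p'/m\le1/25$ gives $(m/K)^2\le1+3p'/m$. Hence
$$\frac{K^2}{m-p'\ell}\ge\frac{m^2}{(m-p'\ell)(1+3p'/m)}\ge\frac{\Phi}{m-p'(\ell-3)} .\qquad∎$$

### E. Proof of Corollary 2

Let $\lambda=0$. By (9), the estimator $b_m/c_0$ from a single ordering is unbiased, and the terms of its expansion are orthogonal. The coefficients $F_k$ are the same as in (10). The coefficients of $g$ satisfy
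$$\sum_k\sum_{t_1<\dots<t_k}d\nu^{k-1}G_{k,t_1}^2=d\sum_{t=1}^m\big((1-d)^2+\nu\big)^{m-t}=d\sum_{t=1}^m(1-d)^{m-t}=c_0 .$$
Apply (7) and (8) to each term of (9). This shows that a single ordering satisfies Theorem 1(i) and the first bound of Corollary 1, with $v_0$ and $v_0'$ replaced by $1/c_0$. As in Step 4, under the hypotheses of Theorem 1(ii) its error in the $B$-norm is at most
$$\gamma u_0\|\beta\|_M^2+\frac\mu{c_0}\,(V_B+\gamma V_M).$$

Given the data, the $T$ rescaled sweeps are i.i.d. with mean $\widehat\beta_0$. The MSE of their average is therefore $1-1/T$ times the MSE of $\widehat\beta_0$, plus $1/T$ times the MSE of a single ordering. The bounds of Theorem 1(i) and Corollary 1 are concave and nondecreasing in $(v_0,v_0')$, which proves the first statement.

In Theorem 3(i), we have $\mu=L\ge2$, $c_0\ge1-e^{-2}>3/4$ and $m'>8p$. The bracket in (18) thus increases by at most
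$$\frac{L}{c_0T}\Big(1+\frac{2Lp}{m'}\Big)\le\frac{L^2}T\le\frac pm .$$
This replaces $8p$ by $9p$ in the lines after (18), and proves the second statement. ∎
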